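# Consistency of the permutation procedure for model selection in regression

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Rao & Wu (1989) proposed applying a penalized least-squares criterion along every ordering of the $m$ regressors and keeping the smallest model chosen. They stated that this amounts to best subset selection. It does not, and we ask what it does instead. Let $d$ be the number of redundant regressors and $C_n$ the penalty per variable.

For fixed $m$, a convergent design satisfying a Lyapunov condition and errors with a third moment, the critical penalty for strong consistency is $2\kappa\log\log n$, in place of the Hannan–Quinn value $2\log\log n$. The design constant $\kappa$ lies between $1/d$ and the reciprocal of a stable rank, and $\kappa<1$ whenever $d\ge2$. For well-conditioned designs of growing dimension, a fixed true model and sub-Gaussian errors, even $C_n=2$ is strongly consistent if $d/\log\log n\to\infty$ and $d/n\to0$. For well-conditioned designs with $n\ge 2m$, normal errors, penalties not much above one and sparse selected models, the procedure chooses the smallest model whose $F$ ratio is at most $C_n$, except with probability exponentially small in $m$.

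*Some key words:* AIC; Law of the iterated logarithm; Linear regression; Stable rank; Strong consistency; Variable selection.

## 1. INTRODUCTION

Suppose that an $n$-vector of responses satisfies
$$Y_n=X_n\beta+E_n. \tag{1·1}$$
Here $X_n$ is a nonrandom $n\times m$ matrix of rank $m<n$, and the components $\varepsilon_i$ of $E_n$ are independent and identically distributed with mean zero and variance $\sigma^2\in(0,\infty)$. Put $J=\{1,\ldots,m\}$, let $T=\{i:\beta_i\ne0\}$ be the true model, and let $d=m-|T|$. For $A\subseteq J$, write $S_A$ for the residual sum of squares, and define
$$\hat\sigma^2=S_J/(n-m),\qquad D_n(A)=S_A+|A|\hat\sigma^2C_n\qquad(C_n\ge0).$$
A rule is strongly consistent if, almost surely, it selects $T$ for all large $n$.

Among the established ways of passing from the $S_A$ to a model are the following:

| Rule | Source |
|---|---|
| minimize $D_n$ over all subsets | Mallows (1973), Nishii (1984) |
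| delete one variable at a time from $J$ | Rao & Wu (1989), Bai, Fujikoshi & Hu (2018) |
| minimize a criterion along the order of the $t$ statistics | Zheng & Loh (1995) |
| keep a minimal model passing a test of fit | Aitkin (1974), Jiang et al. (2008), Tsao (2019) |

For fixed $m$, under design and moment conditions, Rao & Wu (1989) obtained strong consistency when
$$n^{-1}C_n\to0,\qquad(\log\log n)^{-1}C_n\to\infty. \tag{1·2}$$
For best subset selection the critical penalty is $2\log\log n$; see Hannan & Quinn (1979) for autoregression and Suzuki (2010) for regression. Bounded penalties are inconsistent (Nishii, 1984). Bai, Fujikoshi & Hu (2018) obtain strong consistency with bounded penalties, but in multivariate regression with a growing number of responses.

Section 4 of Rao & Wu contains one more rule, which we call the *permutation procedure*. For each ordering of the regressors, minimize $D_n$ over its initial segments. Then keep the smallest of the resulting models, $\tilde A_n$ say. They identify this rule with best subset selection, and it seems not to have been examined since.

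The two rules differ. Take three orthogonal regressors with squared $t$ statistics $10C_n$, $3C_n/2$ and $0$, where $C_n>0$. The best subset is $\{1,2\}$. The ordering $(1,3,2)$ selects $\{1\}$, and $\tilde A_n=\{1\}$.

This leaves intact the consistency of both rules under (1·2), but the permutation procedure has a theory of its own. In § 3 we find its critical penalty for fixed $m$ and convergent designs. In § 4 we let $m$ grow, with well-conditioned designs and sub-Gaussian errors, and show that $C_n$ in (1·2) may be replaced by $dC_n$ provided that $\liminf C_n>1$. In § 5 we give conditions under which the procedure is equivalent to a rule of the fourth kind in the table.

## 2. PRELIMINARIES

Within an ordering we admit the empty segment and break ties in favour of the shorter segment. The *first* member of a family of models is the one of smallest size, with ties broken by $S_A$ and then lexicographically. Thus $\tilde A_n$ is the first of the models selected by the orderings. Matrix inequalities refer to the positive semidefinite order.

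Let $U=(u_1:\ldots:u_d)$ have linearly independent columns, let $G=U'U$, and let $z$ lie in the column space of $U$. Write $P_B$ for the projection onto the span of $\{u_i:i\in B\}$, and $\pi_k$ for the set of the first $k$ indices in an ordering $\pi$. Define
$$L(U,z)=\min_\pi\max_{1\le k\le d}\frac{\|P_{\pi_k}z\|^2}{k},\qquad \kappa(G)=\max_{\|z\|=1}L(U,z), \tag{2·1}$$
$$r(G)=\max\{\operatorname{tr}(WG):W\text{ diagonal},\ 0\le W\le G^{-1}\}.$$
Both $\kappa$ and $r$ are unchanged when columns are multiplied by nonzero constants. The number $r(G)$ is the largest stable rank, $\operatorname{tr}(G)/\lambda_{\max}(G)$, obtainable by such rescaling. If $G$ has condition number $\lambda_{\max}/\lambda_{\min}$ at most $\rho$, the choice $W=I/\lambda_{\max}(G)$ gives
$$r(G)\ge\operatorname{tr}(G)/\lambda_{\max}(G)\ge1+(d-1)/\rho\ge d/\rho. \tag{2·2}$$
The choice $W=(a\operatorname{diag}G)^{-1}$ shows that
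$$G\le a\operatorname{diag}G\quad\text{implies}\quad r(G)\ge d/a. \tag{2·3}$$

In model (1·1), let $\Pi_A$ be the projection onto the columns of $X_n$ indexed by $A$. For $A\ne J$, let $U(A)$ consist of the columns of $(I-\Pi_A)X_n$ outside $A$, and let $z(A)=(\Pi_J-\Pi_A)Y_n$. The matrix $U(A)'U(A)$ is a Schur complement of $X_n'X_n$. It is therefore monotone in $X_n'X_n$, and its condition number is no larger. Put
$$\Lambda_n(A)=\frac{L\{U(A),z(A)\}}{\hat\sigma^2},\qquad F_n(A)=\frac{S_A-S_J}{(m-|A|)\hat\sigma^2},$$
with $\Lambda_n(J)=F_n(J)=0$. The last term of the maximum in (2·1) shows that $F_n\le\Lambda_n$. We assume $\hat\sigma^2>0$, which in every setting below holds almost surely for large $n$.

**LEMMA 1.** *The model $\tilde A_n$ is the first $A$ with $\Lambda_n(A)\le C_n$.*

*Proof.* For $B\subseteq J\setminus A$ we have $S_A-S_{A\cup B}=\|P_Bz(A)\|^2$. Hence $\Lambda_n(A)\le C_n$ says that the other variables can be added to $A$ in some order without $D_n$ ever falling below $D_n(A)$. Every model selected by an ordering has this property.

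Let $A$ be the first model with the property. List its members, followed by the other variables in such an order. This ordering selects a subset of $A$. That subset has the property, so it equals $A$. □

**LEMMA 2.** *Let $T$ and its coefficients be fixed, and let $m>|T|$ depend on $n$, with $m=o(n)$. Suppose that $\liminf n^{-1}\lambda_{\min}(X_n'X_n)>0$ and that $\|\Pi_JE_n\|^2=o(n)$ almost surely. Then $\hat\sigma^2\to\sigma^2$ almost surely. If also $dC_n=o(n)$, then almost surely, for all large $n$, $\tilde A_n\supseteq T$, with equality if and only if $\Lambda_n(T)\le C_n$.*

*Proof.* The first assertion follows from $S_J=\|E_n\|^2-\|\Pi_JE_n\|^2$ and the strong law. If $A\not\supseteq T$, then
$$(S_A-S_J)^{1/2}\ge\|(I-\Pi_A)X_n\beta\|-\|\Pi_JE_n\|\ge\lambda_{\min}^{1/2}(X_n'X_n)\min_{i\in T}|\beta_i|-\|\Pi_JE_n\|.$$
Eventually, therefore, $F_n(A)$ exceeds a fixed positive multiple of $n/m$ for all such $A$. Since $m\le(1+|T|)d$, it exceeds $C_n$. Now apply Lemma 1. □

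**LEMMA 3.** *For all $U$ and $z$, we have $\|z\|^2/d\le L(U,z)\le\|z\|^2/r(G)$.*

*Proof.* The lower bound is the term $k=d$. For the upper bound, construct $\pi$ by always adding the column that increases the projection of $z$ least. Write $r=r(G)$, let $W=\operatorname{diag}(w_i)$ attain $r$, and put $M=UWU'$. Then $0\le M\le I$ and $\operatorname{tr}M=r$.

Let $Q=I-P_{\pi_k}$ and $h_k=\|Qz\|^2$, where $k+1\le r$. We have
$$\sum_iw_i\|Qu_i\|^2=\operatorname{tr}(QM)\ge r-k,\qquad\sum_iw_i(u_i'Qz)^2=z'QMQz\le h_k.$$
Columns already chosen contribute to neither sum. Some remaining column therefore has $(u_i'Qz)^2/\|Qu_i\|^2\le h_k/(r-k)$, and so
$$h_{k+1}\ge h_k(r-k-1)/(r-k).$$
The product telescopes to give $\|P_{\pi_k}z\|^2=h_0-h_k\le k\|z\|^2/r$ for $k\le r$. For $k>r$ this inequality is trivial. □

The trace estimate just used is familiar from column selection (Spielman & Srivastava, 2012). We also need a theorem from that subject. By Corollary 1.2 of Youssef (2014), for $0<\eta<1$ there are at least $\eta^2\operatorname{tr}(G)/\{9\lambda_{\max}(G)\}$ columns of $U$ which, when normalized, form a matrix with all singular values in $[1-\eta,1+\eta]$. Together with (2·2), this gives the following.

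**LEMMA 4.** *If $G$ has condition number at most $\rho$ and $0<\eta<1$, there is a set $B$ of size $\lceil\eta^2d/(9\rho)\rceil$ whose principal submatrix satisfies $G_B\le(1+\eta)^2\operatorname{diag}G_B$.*

The next lemma is Theorem 2.1 of Rudelson & Vershynin (2013).

**LEMMA 5.** *If $E\exp(t\varepsilon_1^2)<\infty$ for some $t>0$, there is a constant $b>0$, depending only on the error law, such that for every nonzero matrix $H$ and every $x>0$,*
$$\operatorname{pr}\big[\,\big|\,\|HE_n\|-\sigma\{\operatorname{tr}(HH')\}^{1/2}\big|>x\big]\le2\exp\{-bx^2/\lambda_{\max}(HH')\}.$$

## 3. A FIXED NUMBER OF REGRESSORS

Let $m$ and $\beta$ be fixed, with $d\ge1$, and let the rows of $X_n$ be the first $n$ terms of a sequence $x^{(1)},x^{(2)},\ldots$. Assume that, for some positive definite $\Sigma$ and some $\delta>0$,
$$n^{-1}X_n'X_n\to\Sigma,\qquad\sum_{i=1}^n\|x^{(i)}\|^3=O\{n^{3/2}(\log n)^{-1-\delta}\},\qquad E|\varepsilon_1|^3<\infty. \tag{3·1}$$
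Put $G=\lim n^{-1}U(T)'U(T)$. This is the limiting Gram matrix of the redundant regressors after adjustment for the true ones.

**THEOREM 3·1.** *Under (3·1), almost surely,*
$$\limsup_{n\to\infty}\frac{\Lambda_n(T)}{\log\log n}=2\kappa(G). \tag{3·2}$$
*Suppose further that $C_n=o(n)$. If $\liminf C_n/\log\log n>2\kappa(G)$, the permutation procedure is strongly consistent. If $\limsup C_n/\log\log n<2\kappa(G)$, it almost surely overfits infinitely often.*

*Proof.* We use the following law of the iterated logarithm (Petrov, 1975, Ch. X). Let sums of independent centred variables have variances $B_n\to\infty$ with $B_{n+1}/B_n\to1$. Suppose their standardized distribution functions are uniformly within $O\{(\log B_n)^{-1-\delta}\}$ of the normal one. Then the sums divided by $(2B_n\log\log B_n)^{1/2}$ have upper limit one, almost surely.

Put
$$\xi_n=\Sigma^{-1/2}X_n'E_n/(2\sigma^2n\log\log n)^{1/2}.$$
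By (3·1) and the Berry–Esseen inequality, this law applies to each linear combination of the components. Thus, almost surely, $\limsup v'\xi_n=1$ for all $v$ in a countable dense set of unit vectors. Approximation by finite nets gives $\limsup\|\xi_n\|=1$. Since $\|\xi_n-v\|^2=\|\xi_n\|^2+1-2v'\xi_n$, every unit vector is a limit point of $\xi_n$. This last argument is that of Finkelstein (1971).

Let $H_A$ be the projection in $\mathbb R^m$ onto the columns of $\Sigma^{1/2}$ indexed by $A$. As $\xi_n$ is bounded, (3·1) gives
$$\|\Pi_AE_n\|^2=2\sigma^2\log\log n\,\{\xi_n'H_A\xi_n+o(1)\} \tag{3·3}$$
almost surely, for every $A$. In particular Lemma 2 applies.

For $A\supseteq T$ we have $S_T-S_A=\|\Pi_AE_n\|^2-\|\Pi_TE_n\|^2$. Let $U$ consist of the columns of $(I-H_T)\Sigma^{1/2}$ outside $T$, so that $U'U=G$. Then
$$\Lambda_n(T)/(2\log\log n)=L\{U,(I-H_T)\xi_n\}+o(1).$$
The function $L(U,\cdot)$ is continuous and homogeneous of degree two. Its argument has norm at most $1+o(1)$, and every unit vector in the column space of $U$ is a limit point of that argument. This proves (3·2). The remaining assertions follow from Lemma 2. □

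For each $i\notin T$, (3·3) also gives
$$\limsup\,(S_T-S_{T\cup\{i\}})/(\sigma^2\log\log n)=2. \tag{3·4}$$
Hence for $C_n=c\log\log n$ with $2\kappa(G)<c<2$, best subset selection errs infinitely often while the permutation procedure is strongly consistent. The next theorem shows that this interval is nonempty whenever $d\ge2$.

**THEOREM 3·2.** *Let $G$ be a positive definite $d\times d$ matrix with condition number $\rho$, and let $R$ be the corresponding correlation matrix.*

(i) *We have*
$$\frac1d\le\kappa(G)\le\frac1{r(G)}\le\frac{\rho}{d-1+\rho}.$$

(ii) *The equality $\kappa(G)=1/d$ holds if and only if $G$ is diagonal.*

(iii) *Suppose that, possibly after changing the signs of some regressors, $R^{-1}$ has no positive off-diagonal entry. Then, for that choice of signs,*
$$1/\kappa(G)=r(G)=\min\{y'R^{-1}y:y_1\ge1,\ldots,y_d\ge1\}.$$

*Proof.* Part (i) combines Lemma 3 with (2·2). For the other parts we may suppose that $U'U=R$.

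If $R=I$, then $r=d$ and so $\kappa=1/d$. If $R\ne I$, then $\tau=\operatorname{tr}(R^{-1})>d$. Take $v_i=\pm\{(R^{-1})_{ii}\}^{1/2}$. The mean of $v'Rv$ over all choices of sign is $\tau$, so for some choice $z=Uv$ has $\|z\|^2\ge\tau$. The squared distance of $z$ from the span of all columns but the $i$th is $v_i^2/(R^{-1})_{ii}=1$, for every $i$. The term $k=d-1$ of (2·1) therefore gives
$$\kappa\ge(1-\tau^{-1})/(d-1)>1/d,$$
which proves (ii).

For (iii), let $y$ attain the minimum and put $w=R^{-1}y$. The Kuhn–Tucker conditions give $w_i\ge0$ and $w_i(y_i-1)=0$. With $W=\operatorname{diag}(w_i)$, the matrix $N=R^{-1}-W$ satisfies $Ny=0$. Consequently, for every $v$,
$$v'Nv=\sum_{i<j}(-N_{ij})y_iy_j(v_i/y_i-v_j/y_j)^2\ge0.$$
Thus $W\le R^{-1}$ and $r\ge\sum w_i=y'w$.

On the other hand, $z=Uw$ has $\|z\|^2=y'w$ and $u_i'z=y_i\ge1$ for all $i$. The term $k=1$ of (2·1) gives $\kappa\ge1/(y'w)\ge1/r$, and (i) forces equality throughout. □

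Part (iii) is related to the known exactness of semidefinite relaxations under a sign condition (Kim & Kojima, 2003). If in addition $R^{-1}$ has nonnegative row sums, the minimum is attained at $y=(1,\ldots,1)'$. For $0\le\phi<1$ we obtain
$$\kappa=\frac{1+(d-1)\phi}{d}\quad\text{if }R_{ij}=\phi\ (i\ne j),\qquad\kappa=\frac{1+\phi}{d(1-\phi)+2\phi}\quad\text{if }R_{ij}=\phi^{|i-j|}.$$
The first family attains the bound $\rho/(d-1+\rho)$ for every $d\ge2$ and every $\rho\ge1$.

## 4. A GROWING NUMBER OF REGRESSORS

Now let $X_n$ consist of the first $n$ rows and the first $m_n$ columns of a fixed infinite array. The set $T\subset\{1,\ldots,m_n\}$ and its coefficients remain fixed, and $d_n=m_n-|T|\ge1$. Assume that, for positive constants $a_1,a_2,t$ and all large $n$,
$$a_1nI\le X_n'X_n\le a_2nI,\qquad m_n=o(n),\qquad E\exp(t\varepsilon_1^2)<\infty. \tag{4·1}$$
Put $\rho=a_2/a_1$.

**THEOREM 4·1.** *Under (4·1), the permutation procedure is strongly consistent if*
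$$\liminf C_n>1,\qquad n^{-1}d_nC_n\to0,\qquad(\log\log n)^{-1}d_nC_n\to\infty. \tag{4·2}$$

*Proof.* Lemma 5 and the Borel–Cantelli lemma give $\|\Pi_JE_n\|^2=O(m_n+\log n)$ almost surely, so Lemma 2 applies. By (4·2), it suffices to show that for each $\gamma>0$ there is a constant $K$ such that, almost surely for all large $n$,
$$\Lambda_n(T)\le1+\gamma+K(\log\log n)/d_n. \tag{4·3}$$

Fix $0<\eta<1$. First we group the sample sizes. For given integers $q$ and $m$, with $q$ large, consider those $n\in[2^q,2^{q+1})$ for which $m_n=m$. Along them $V_n=X_n'X_n$ increases. Start a group at the first such index $n_0$, and continue it while $V_n\le(1+\eta)V_{n_0}$. When this fails, start a new group in the same way.

The determinant of $V_n$ grows by a factor of at least $1+\eta$ between successive starts. By (4·1) it grows by a factor of at most $(2\rho)^m$ in all. There are therefore $O(m)$ groups, uniformly in $q$.

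Next we construct an ordering for each $n$ in a group. Write $d=m-|T|$ and $G_n=U(T)'U(T)$, so that $G_{n_0}\le G_n\le(1+\eta)G_{n_0}$. Lemma 4, applied at $n_0$, gives a nonrandom set $B$ of size $\ell\ge\eta^2d/(9\rho)$ such that, throughout the group,
$$(G_n)_B\le(1+\eta)^3\operatorname{diag}(G_{n_0})_B\le(1+\eta)^3\operatorname{diag}(G_n)_B.$$
Fix nonrandom sets $B=B_\ell\subset\ldots\subset B_d=J\setminus T$ with $|B_k|=k$. Order $B$ as in Lemma 3, applied to $P_Bz(T)$, and then follow the sets $B_k$. By (2·3),
$$\hat\sigma^2\Lambda_n(T)\le(1+\eta)^3\max_{\ell\le k\le d}k^{-1}\|\Pi_{T\cup B_k}E_n\|^2. \tag{4·4}$$

It remains to bound these projections over the whole group. For $A=T\cup B_k$, let $X_n^A$ be the corresponding submatrix of $X_n$, and put
$$M_n=(X_{n_0}^{A\prime}X_{n_0}^A)^{-1/2}X_n^{A\prime}E_n,\qquad Z_n=\big[\|M_n\|-\sigma\{(1+\eta)|A|\}^{1/2}\big]_+.$$
Then $M_n$ is a martingale and $\|\Pi_AE_n\|\le\|M_n\|$. Within the group, $M_n=HE_n$ with $HH'\le(1+\eta)I\le 2I$. Lemma 5 gives $\operatorname{pr}(Z_n>x)\le2e^{-bx^2/2}$, whence $E\exp(bZ_n^2/4)\le3$. Since $\exp(bZ_n^2/4)$ is a convex function of $M_n$, Doob's inequality yields
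$$\operatorname{pr}(\max Z_n>x)\le3e^{-bx^2/4},$$
the maximum being over the group.

Take $x^2=16b^{-1}\log(qm)$, so that the bound is $3(qm)^{-4}$. For each $(q,m)$ there are $O(m^2)$ pairs consisting of a group and a value of $k$, so these probabilities are summable. Use the Borel–Cantelli lemma in (4·4), together with $(a+x)^2\le(1+\eta)a^2+(1+\eta^{-1})x^2$. Almost surely for large $n$,
$$\hat\sigma^2\Lambda_n(T)\le(1+\eta)^5\sigma^2(1+|T|/\ell)+(1+\eta)^3(1+\eta^{-1})x^2/\ell.$$
Thus, eventually,
$$\Lambda_n(T)\le(1+\eta)^6+K_1(\log\log n+\log m_n)/d_n$$
for a constant $K_1$. Also $K_1\log m_n\le\eta d_n+K_2$ for a constant $K_2$. Taking $\eta$ small gives (4·3). □

For fixed $m$, (4·2) reduces to (1·2). If $m_n/\log\log n\to\infty$, it admits the penalty $C_n=2$ of Mallows and Akaike.

Best subset selection behaves quite differently with that penalty. Under normal errors the $d_n$ standardized scores $u_i'z(T)/(\sigma\|u_i\|)$ have correlation matrix at least $\rho^{-1}I$. Their largest square therefore diverges in probability, and the probability that the best subset is $T$ tends to zero. Along a single correct ordering the corresponding limit is about 0·71 (Woodroofe, 1982).

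Each of the three conditions in (4·2) has a partial converse.

**THEOREM 4·2.** *Under (4·1), the permutation procedure is not strongly consistent in any of the following cases:*

(i) *$d_n\to\infty$ and $\liminf C_n<1$;*

(ii) *$T$ is nonempty and $\limsup n^{-1}d_nC_n=\infty$;*

(iii) *$\limsup d_nC_n/\log\log n<2$, and (3·1) holds for the columns in $T$ together with one fixed redundant column present in every $X_n$.*

*Proof.* As before, $\hat\sigma^2\to\sigma^2$ almost surely.

In case (i), Lemma 5 with $H=\Pi_J-\Pi_T$ gives $F_n(T)\to1$ in probability. Since $F_n\le\Lambda_n$, Lemma 1 gives $\operatorname{pr}(\tilde A_n=T)\to0$ along a subsequence.

In case (ii), Lemma 3 and (2·2) give $\Lambda_n(\emptyset)\le\rho\|Y_n\|^2/(m_n\hat\sigma^2)=O(n/d_n)$ almost surely. The empty model is therefore selected infinitely often.

In case (iii), let $i$ be the redundant column. Then $d_n\Lambda_n(T)\ge d_nF_n(T)\ge(S_T-S_{T\cup\{i\}})/\hat\sigma^2$. By (3·4), $\Lambda_n(T)>C_n$ infinitely often. □

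## 5. EQUIVALENCE WITH THE $F$ RULE

Define the *$F$ rule* to select the first $A$ with $F_n(A)\le C_n$. For $C_n=1$ this is the smallest model satisfying Mallows's condition $C_p\le p$. If the columns of $X_n$ are orthogonal, Lemma 3 gives $\Lambda_n=F_n$. The permutation procedure is then exactly the $F$ rule, whatever the data.

For correlated columns, Theorem 3·2(ii) shows that $L(U,z)>\|z\|^2/d$ in some directions $z$. We now show that, in well-conditioned designs, these directions are exponentially rare. The ordering must depend on $z$: for standard normal $z$, a fixed ordering attains the value $\|z\|^2/d$ with probability only $1/d$, by the cycle lemma (Spitzer, 1956).

**THEOREM 5·1.** *For each $\rho\ge1$ there are constants $c_0,K_0>0$ with the following property. If $G=U'U$ has condition number at most $\rho$ and $z$ is standard normal on the column space of $U$, then*
$$\operatorname{pr}\{L(U,z)\ne\|z\|^2/d\}\le K_0e^{-c_0d}.$$

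*Proof.* We shall postpone to the end of the ordering a small set of columns with large coefficients. Rescale so that $I\le G\le\rho I$, and put
$$p=\operatorname{pr}\{|N(0,1)|\ge4\rho^{1/2}\},\quad\theta=p/2,\quad\eta=\theta/4,\quad\ell=\lceil\eta^2d/(9\rho)\rceil,\quad s=\lceil\theta\ell\rceil.$$
By enlarging $K_0$, we may assume $d$ so large that $s/d\le\theta/2$ and $3s<\ell$. Write $[k]=\{1,\ldots,k\}$, and relabel the columns so that the set in Lemma 4 is $[\ell]$.

Let $g(A)=\|P_Az\|^2$ and $\bar g=\|z\|^2/d$. Let $v^{(k)}$ be the vector of least-squares coefficients of $z$ on the first $k$ columns. It is centred normal, with covariance between $\rho^{-1}I$ and $I$. For $D\subseteq[k]$, the difference $g([k])-g([k]\setminus D)$ is the squared distance of $P_{[k]}z$ from the span of the columns in $[k]\setminus D$. Since $G\ge I$, it follows that
$$g([k])-g([k]\setminus D)\ge\|v_D^{(k)}\|^2. \tag{5·1}$$

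Now let $D\subset[\ell]$ index the $s$ components of $v^{(\ell)}$ that are largest in absolute value. Consider the events:

(a) $|v_i^{(\ell)}|\ge4$ for all $i\in D$;

(b) $\|v_D^{(k)}-v_D^{(\ell)}\|\le2s^{1/2}$ for $\ell\le k\le d$;

(c) $|g([k])-k|\le s$ for $1\le k\le d$.

The vector $v^{(\ell)}$ is distributed as the sum of an $N(0,\rho^{-1}I)$ vector and an independent normal vector. Conditionally on the latter, its components are independent, and each has absolute value at least $4$ with probability at least $p$. By the binomial Chernoff bound, (a) fails with probability at most $e^{-p\ell/8}$.

The increment $v_{[\ell]}^{(k)}-v^{(\ell)}$ is a linear function of $(P_{[k]}-P_{[\ell]})z$. It is therefore independent of $v^{(\ell)}$, and hence of $D$, and its covariance is at most $I$. So (b) fails with probability at most $d\operatorname{pr}(\chi_s^2>4s)$.

Finally $g([k])$ is $\chi_k^2$, so (c) fails with probability at most $2d\exp\{-s^2/(8d)\}$. As $s$ and $\ell$ are of order $d$, all three probabilities are exponentially small.

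Suppose that (a), (b) and (c) hold. Then $\|v_D^{(k)}\|^2\ge4s$ for $\ell\le k\le d$. By (5·1) and (c),
$$g([k]\setminus D)\le k-3s\quad(\ell\le k\le d),\qquad1-s/d\le\bar g\le2. \tag{5·2}$$
We construct in three stages an ordering whose initial segments all satisfy $g(A)\le|A|\bar g$.

First, order $[\ell]\setminus D$ as in Lemma 3, applied to the projection of $z$ onto these columns. By Lemma 4, (2·3) and (5·2), its initial segments satisfy
$$\frac{g(A)}{|A|}\le(1+\eta)^2\frac{\ell-3s}{\ell-s}\le(1+\theta/4)^2(1-\theta)\le1-\theta/2\le\bar g.$$

Secondly, append $\ell+1,\ldots,d$. The segment $[k]\setminus D$ has $k-s$ members, and (5·2) gives $(k-s)\bar g\ge k-2s\ge g([k]\setminus D)$.

Thirdly, append $D$ in increasing order of $|v_i^{(d)}|$. The squares of the last $j$ of these coefficients sum to at least $(j/s)\|v_D^{(d)}\|^2\ge4j$. By (5·1), the segment of size $d-j$ has $g\le d\bar g-4j\le(d-j)\bar g$.

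Thus $L(U,z)\le\bar g$, and Lemma 3 gives equality. □

**THEOREM 5·2.** *For each $\rho\ge1$ there are constants $c,K,\epsilon>0$ with the following property. Suppose that the errors are normal, that $n\ge2m$, and that $X_n'X_n$ has condition number at most $\rho$. Then, for every $\beta$, the following holds with probability at least $1-Ke^{-cm}$: for all $C_n\le1+\epsilon$, the permutation procedure and the $F$ rule select the same model whenever either selects at most $\epsilon m$ variables.*

*Proof.* We may take $c_0\le1\le K_0$. Fix $A$ with $\nu=m-|A|\ge m/2$. On the column space of $U(A)$, the vector $z(A)/\sigma$ is $N(\mu,I)$ for some $\mu$.

Suppose that $\|\mu\|^2\le c_0\nu/2$. The likelihood ratio with respect to $N(0,I)$ has second moment $\exp(\|\mu\|^2)$. The Cauchy–Schwarz inequality and Theorem 5·1 give
$$\operatorname{pr}\{\Lambda_n(A)\ne F_n(A)\}\le e^{\|\mu\|^2/2}(K_0e^{-c_0\nu})^{1/2}\le K_0e^{-c_0\nu/4}.$$

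Suppose instead that $\|\mu\|^2>c_0\nu/2$. Then $\|z(A)\|^2/\sigma^2$ stochastically dominates a noncentral $\chi^2_\nu$ variable with mean $(1+c_0/2)\nu$. Also $n-m\ge m$. Chernoff bounds show that, outside an event exponentially small in $m$,
$$\|z(A)\|^2\ge(1+c_0/4)\nu\sigma^2,\qquad\hat\sigma^2\le(1+c_0/16)\sigma^2.$$
These inequalities imply $F_n(A)>1+c_0/8$.

In both cases, for constants $c_1,K_1$ depending only on $\rho$,
$$\operatorname{pr}\{F_n(A)\le1+c_0/8,\ \Lambda_n(A)\ne F_n(A)\}\le K_1e^{-c_1m}.$$
Choose $\epsilon\le c_0/8$ with $\epsilon\log(e/\epsilon)\le c_1/2$. There are at most $(e/\epsilon)^{\epsilon m}$ sets of size at most $\epsilon m$. So with probability at least $1-K_1e^{-c_1m/2}$, every such set with $F_n(A)\le1+\epsilon$ has $\Lambda_n(A)=F_n(A)$.

The family $\{A:\Lambda_n(A)\le C_n\}$ is contained in $\{A:F_n(A)\le C_n\}$. If either rule selects at most $\epsilon m$ variables, the first member of the larger family has size at most $\epsilon m$. On the event just described, it belongs to the smaller family, and is then its first member too. Lemma 1 completes the proof. □

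Theorem 5·1 also resolves the boundary $C_n\to1$ for convergence in probability.

**THEOREM 5·3.** *In the setting of § 4, assume (4·1), normal errors, $d_n\to\infty$ and $d_nC_n=o(n)$. Then, with $\Phi$ the standard normal distribution function,*
$$\operatorname{pr}(\tilde A_n=T)=\Phi\{(C_n-1)(d_n/2)^{1/2}\}+o(1).$$
*In particular, this probability tends to one if and only if $(C_n-1)d_n^{1/2}\to\infty$.*

*Proof.* The vector $z(T)/\sigma$ is standard normal on the column space of $U(T)$. Lemma 2 and Theorem 5·1 give
$$\operatorname{pr}(\tilde A_n=T)=\operatorname{pr}\{F_n(T)\le C_n\}+o(1).$$
The ratio $F_n(T)$ has the $F$ distribution on $d_n$ and $n-m_n$ degrees of freedom. Since $d_n\to\infty$ and $m_n=o(n)$, the distribution function of $(d_n/2)^{1/2}\{F_n(T)-1\}$ converges uniformly to $\Phi$. □

## 6. SOME COMMENTS ON THE COST OF A SMALL PENALTY

A lower critical penalty does not make the permutation procedure uniformly better than best subset selection. In an orthogonal design it discards the largest set of variables whose squared $t$ statistics have mean at most $C_n$. It therefore misses $T$ as soon as some $i\in T$ has
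$$t_i^2\le(d+1)C_n-\sum_{j\notin T}t_j^2.$$
For large $d$ and fixed $C_n>1$, the right side is about $(C_n-1)d$. Each redundant regressor thus raises the threshold that the true ones must pass, which explains the product $dC_n$ in (4·2). With normal errors, best subset selection with a penalty of order $\log m$ detects much weaker effects. A value of $C_n$ calibrated for one of the two rules should not be transferred to the other.

We have no closed form for $\kappa(G)$ outside Theorem 3·2(iii). The constants in Theorems 5·1 and 5·2 are too poor for numerical use. We also do not know whether Theorem 4·1 holds with only a third moment under a Lyapunov condition on the design.

## REFERENCES

AITKIN, M. A. (1974). Simultaneous inference and the choice of variable subsets in multiple regression. *Technometrics* **16**, 221–7.

BAI, Z. D., FUJIKOSHI, Y. & HU, J. (2018). Strong consistency of the AIC, BIC, $C_p$ and KOO methods in high-dimensional multivariate linear regression. arXiv:1810.12609.

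FINKELSTEIN, H. (1971). The law of the iterated logarithm for empirical distributions. *Ann. Math. Statist.* **42**, 607–15.

HANNAN, E. J. & QUINN, B. G. (1979). The determination of the order of an autoregression. *J. R. Statist. Soc.* B **41**, 190–5.

JIANG, J., RAO, J. S., GU, Z. & NGUYEN, T. (2008). Fence methods for mixed model selection. *Ann. Statist.* **36**, 1669–92.

KIM, S. & KOJIMA, M. (2003). Exact solutions of some nonconvex quadratic optimization problems via SDP and SOCP relaxations. *Comput. Optim. Appl.* **26**, 143–54.

MALLOWS, C. L. (1973). Some comments on $C_p$. *Technometrics* **15**, 661–75.

NISHII, R. (1984). Asymptotic properties of criteria for selection of variables in multiple regression. *Ann. Statist.* **12**, 758–65.

PETROV, V. V. (1975). *Sums of Independent Random Variables.* Berlin: Springer-Verlag.

RAO, C. R. & WU, Y. (1989). A strongly consistent procedure for model selection in a regression problem. *Biometrika* **76**, 369–74.

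RUDELSON, M. & VERSHYNIN, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* **18**, no. 82.

SPIELMAN, D. A. & SRIVASTAVA, N. (2012). An elementary proof of the restricted invertibility theorem. *Israel J. Math.* **190**, 83–91.

SPITZER, F. (1956). A combinatorial lemma and its application to probability theory. *Trans. Am. Math. Soc.* **82**, 323–39.

SUZUKI, J. (2010). The Hannan–Quinn proposition for linear regression. arXiv:1012.4276.

TSAO, M. (2019). A constrained minimum criterion for model selection. arXiv:1911.03873.

WOODROOFE, M. (1982). On model selection and the arc sine laws. *Ann. Statist.* **10**, 1182–94.

YOUSSEF, P. (2014). A note on column subset selection. *Int. Math. Res. Not.* **2014**, 6431–47; arXiv:1212.0976.

ZHENG, X. & LOH, W.-Y. (1995). Consistent variable selection in linear models. *J. Am. Statist. Assoc.* **90**, 151–6.
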